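\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eiid}{e^{\mathrm{iid}}}
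\newcommand{\eb}{\bar e}

\begin{document}
\begin{center}
{\Large\textbf{Importance Sampling for Several Expectations of a Bounded Model:\\[3pt] Exact Minimaxity at Large Budgets and the Sharp Worst-Case Gap}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Beh and Morio recently characterised the importance sampling density with the smallest asymptotic risk for a vector of expectations. We compare importance sampling, at a finite budget, with every other method. The $K$ expectations have the form $\E_f\{h(X)\psi(X)\}$, where $\psi$ is known and the model $h$ is an unknown function with values in $[-1,1]$. The expected error is measured in an arbitrary norm, in the worst case over $h$. When the components of $\psi$ are linearly independent and $n/(K\log 2K)\to\infty$, we prove that plain importance sampling with $n$ draws is minimax, with the exact constant, among all adaptive randomised algorithms. The minimax error is then given by the asymptotic risk formula, uniformly in $f$, $\psi$ and the norm, and this formula can fail below the order $K\log K$. For arbitrary budgets $N\ge n$ we determine, up to absolute constants, the largest factor by which an algorithm with $n$ evaluations can beat $N$ independent draws from one density. Over all dimensions and norms it is $1+\log n/\log(2N/n)$. At equal budgets it is therefore of order $\log n$, and for the largest of $K$ errors its supremum over all budgets is of order $\log\log K$.
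\end{abstract}

\section{Introduction}\label{sec:intro}

Many simulation studies integrate one expensive function against many cheap ones. Let $X\in\R^d$ have a known density $f$, let $h(X)$ be a bounded output of a model, such as an indicator of failure, and let
\[
m(h):=\E_f\{h(X)\,\psi(X)\}\in\R^K
\]
for a known function $\psi$. With $\psi=(1,\nabla_\vartheta\log f)$ one obtains a failure probability and its sensitivities. With $\psi$ the monomials of degree at most two, one obtains the moments over the failure domain that a cross-entropy step requires. With $\psi_k=f_k/f$, one obtains the mean output under $K$ input laws.

Importance sampling (IS) estimates $m(h)$ from independent draws of one auxiliary density $g$. Beh and Morio \cite{BM26} attach to a loss $L$ the error criterion $\Phi(S)=\E\{L(S^{1/2}\xi)\}$, with $\xi$ standard Gaussian. They show that, under a differentiability condition, the best density is a weighted length $g_M\propto f\sqrt{\psi^\top M\psi}$. This leaves two questions for a user with a fixed budget. The criterion comes from the central limit theorem, so it is not clear for which $n$ it describes the actual error, especially when $K$ is large or some components live on rare sets. Also, the competitors are other IS estimators. A method that stratifies, correlates its points, or chooses them after seeing earlier outputs might do far better.

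Existing results do not settle these questions. Adaptive IS attains the variance of the best proposal in a family as $n\to\infty$ \cite{DP18}, and local asymptotic theory shows that sequential designs bring no first-order gain in a fixed regular problem \cite{Arm22}. Neither statement is uniform in the problem. At finite $n$, Heinrich \cite{Hei24,Hei23} proved that adaptive randomised algorithms can beat non-adaptive ones by a power of $n$ for vector-valued integration and approximation; see \cite{KNU24} for related gaps. For a fixed sampling law, Hu, Peale and Reingold \cite{HPR22} characterise the sample size needed for many integrals of a bounded function by a metric entropy, up to factors polynomial in the accuracy. Bartl and Mendelson \cite{BaM25} construct uniform mean estimators with an error of Gaussian order, and we use their idea for one upper bound.

\paragraph{Main result in brief.} Let $e_n$ be the smallest error, in the worst case over $|h|\le1$, of any algorithm with $n$ evaluations of the model. Let $\eiid_n$ be the same quantity for methods that draw their points independently from one density, and let $\Phi^\star$ be the minimum of the criterion of \cite{BM26} at the worst-case covariance. For any norm $L$ and linearly independent components, we prove that
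\[
e_n\ =\ \{1+O(\varepsilon)\}\,\frac{\Phi^\star}{\sqrt n},\qquad \varepsilon:=\Big(\frac{K\log 2K}{n}\Big)^{1/4}\le\frac12,
\]
with an absolute constant in the $O(\varepsilon)$, and that plain IS with a density $g_M$ attains this error. For smaller budgets IS must be truncated, and independent sampling can be beaten. Table~\ref{tab:summary} gives the largest possible loss.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
supremum over & ratio & value of the supremum & reference\\
\midrule
all norms, $n\ge16K\log2K$, independent $\psi_k$ & $\eiid_n/e_n$ & $1+O(\varepsilon)$ & Theorem~\ref{thm:exact}\\
all norms and all $K$ & $\eiid_n/e_n$ & $\asymp\log 2n$ & Corollary~\ref{cor:law}\\
all norms and all $K$, with $N\ge n$ & $\eiid_N/e_n$ & $\asymp1+\log n/\log(2N/n)$ & Corollary~\ref{cor:law}\\
all $n$, maximum norm on $\R^K$, $K\ge3$ & $\eiid_n/e_n$ & $\asymp\log\log K$ & Corollary~\ref{cor:law}\\
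\bottomrule
\end{tabular}
\caption{Independent sampling against all algorithms. Every supremum is also over $f$ and $\psi$.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{The exact minimax constant.} Theorem~\ref{thm:exact} turns the optimal IS risk into a lower bound for all algorithms and shows that it is attained, from the order $K\log K$ onwards. This order cannot be lowered (Example~\ref{ex:threshold}). The upper bound rests on a Gaussian comparison with constant $1+o(1)$ that holds in every norm (Proposition~\ref{prop:gauss}).
\item \textbf{A criterion for every budget.} Adding a bias term to the criterion gives a quantity that bounds the error of truncated IS from above, and the error of every algorithm from below up to the factors of Table~\ref{tab:summary} (Theorem~\ref{thm:all}).
\item \textbf{Matching examples.} These factors are attained, by a method that merely draws its points in correlated pairs (Theorem~\ref{thm:sharp}).
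\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} defines the minimal errors. Section~\ref{sec:large} treats large budgets and Section~\ref{sec:all} arbitrary ones. Section~\ref{sec:discussion} describes the scope of the results and some open problems. Appendix~\ref{app:proofs} contains the proofs.

\section{The problem}\label{sec:problem}

We use the following notation.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
$|z|$, $\|z\|_1$, $\|z\|_\infty$, $\|A\|$ & Euclidean, sum and maximum norms of a vector; operator norm\\
$A\preceq A'$, $I$ & Loewner order, identity matrix\\
$\xi$ & standard Gaussian vector of the appropriate dimension\\
$f|_A$ & the density $f$ conditioned on the set $A$\\
$C$, $c$, $\asymp$ & positive absolute constants; equality up to such constants
\end{tabular}
\end{center}

A \emph{problem} is a triple $(f,\psi,L)$, with $f$ a density on $\R^d$ and $\psi:\R^d\to\R^K$ a Borel function. It is always assumed to satisfy the first of the following conditions.
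\begin{itemize}[leftmargin=3.4em,itemsep=2pt]
\item[\textbf{(A1)}] We have $\int f|\psi|<\infty$, and the loss $L$ is a norm on $\R^K$.
\item[\textbf{(A2)}] The components $\psi_1,\dots,\psi_K$ are linearly independent in $L^1(f)$.
\end{itemize}
The model $h$ belongs to the set $\Hc$ of Borel functions from $\R^d$ to $[-1,1]$.

An \emph{algorithm} with budget $n$ knows $(f,\psi,L)$ and has a random seed. It evaluates $h$ at points $X_1,\dots,X_n$ and returns $\widehat m\in\R^K$. Each point, and the output, is a measurable function of the seed and of the values already seen. Only evaluations of $h$ are counted. We set
\[
e_n:=\inf_{\text{algorithms}}\ \sup_{h\in\Hc}\ \E\,L\{\widehat m-m(h)\}.
\]
The quantity $\eiid_n\ge e_n$ is the same infimum over the algorithms whose points are i.i.d.\ from a fixed density, the output being arbitrary.

The plain IS estimator is $\widehat m_n:=n^{-1}\sum_i(fh\psi/g)(X_i)$. Its covariance is at most $S(g)/n$, where
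\[
S(g):=\int\frac{f^2\psi\psi^\top}{g},
\]
and this bound is approached by models that oscillate quickly between $-1$ and $1$. Following \cite{BM26}, we call $g$ admissible, and write $g\in\G$, if $g>0$ almost everywhere on $\{f\psi\ne0\}$ and $S(g)$ is finite. For positive-semidefinite $S$ and positive-definite $M$ we let
\[
\Phi(S):=\E\,L(S^{1/2}\xi),\qquad \Phi^\star:=\inf_{g\in\G}\Phi\{S(g)\},\qquad g_M:=\frac{f\sqrt{\psi^\top M\psi}}{\int f\sqrt{\psi^\top M\psi}} .
\]
The function $\Phi$ is continuous, nondecreasing for $\preceq$, and smooth on positive-definite matrices.

\begin{remark}[Failure sets]
Restricting $h$ to the values $\pm1$ does not change $e_n$. Indeed, the proof of Lemma~\ref{lem:noise} uses only such models, and the noisy evaluations defined there can be simulated from exact ones. Writing $h=2\ind_A-1$, we see that the minimax error for $\E_f\{\ind_A(X)\psi(X)\}$ over all Borel sets $A$ equals $e_n/2$.
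\end{remark}

\section{Exact minimaxity for large budgets}\label{sec:large}

\subsection{The minimax error}

The first result identifies $e_n$, including the constant, with a remainder that depends only on $n$ and $K$.

\begin{theorem}\label{thm:exact}
Assume \textup{(A1)} and \textup{(A2)}. Let $n\ge16K\log2K$ and $\varepsilon:=(K\log(2K)/n)^{1/4}$. There is a positive-definite matrix $M$ such that
\begin{equation}\label{eq:fixed}
M=\frac{2\nabla\Phi(S)}{\Phi(S)}+\frac{\varepsilon}{K}\,S^{-1}\qquad\text{with}\qquad S=S(g_M).
\end{equation}
For any such $M$, the plain IS estimator with density $g_M$ satisfies
\[
(1-C\varepsilon)\,\frac{\Phi^\star}{\sqrt n}\ \le\ e_n\ \le\ \sup_{h\in\Hc}\E\,L\{\widehat m_n-m(h)\}\ \le\ (1+C\varepsilon)\,\frac{\Phi^\star}{\sqrt n}.
\]
\end{theorem}

With $\varepsilon=0$, equation \eqref{eq:fixed} is the fixed point of \cite[Theorem~4.1]{BM26}, written for $S(g)$. Its second term alone would define the density of Lewis \cite{Lew78}, and serves to keep the weighted functions bounded. Since $g_M$ does not involve $h$, it can be computed and sampled without evaluating the model.

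\begin{example}[Rare cells]\label{ex:cells}
Let $\psi_k=\ind_{A_k}$ for a partition with cell probabilities $p_k>0$, and let $L=\|\cdot\|_1$. If $g$ gives mass $\alpha_k$ to $A_k$, then $S(g)$ is diagonal and $S(g)_{kk}\ge p_k^2/\alpha_k$, with equality for $g=\sum_k\alpha_kf|_{A_k}$. The best masses are $\alpha_k\propto p_k^{2/3}$, the exponent found for rare cells in \cite{BM26}. Theorem~\ref{thm:exact} gives
\[
e_n=\{1+O(\varepsilon)\}\,\Big(\frac{2}{\pi n}\Big)^{1/2}\Big(\sum_kp_k^{2/3}\Big)^{3/2},
\]
however small the $p_k$ are. No adaptive allocation improves on this constant.
\end{example}

\begin{example}[The order $K\log K$ is needed]\label{ex:threshold}
Take $K\ge2$ cells of equal probability, $\psi_k=K\ind_{A_k}$ and $L=\|\cdot\|_\infty$. Any density gives mass at most $2/K$ to at least half of the cells, so that $\Phi^\star\ge c\sqrt{K\log K}$. Returning $0$ shows that $e_n\le1$. Hence $\sqrt n\,e_n/\Phi^\star\to0$ whenever $n=o(K\log K)$.
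\end{example}

\subsection{Gaussian comparison in every norm}

For vectors of length of order $\sqrt K$, the central limit theorem in Wasserstein distance \cite{Zha18} is informative only for $n\gg K^2$. The next result needs only $n\gg K\log K$. It bounds the expected norm directly, without approximating the law of the sum.

\begin{proposition}\label{prop:gauss}
Let $U_1,\dots,U_n$ be i.i.d.\ centred vectors in $\R^K$ with $\E(U_1U_1^\top)\preceq I$ and $|U_1|^2\le\kappa$, where $\kappa>0$. If $\eta:=(\kappa\log(2K)/n)^{1/3}\le1$, then for any norm $L$,
\[
\E\,L\Big(n^{-1/2}\sum_{i\le n}U_i\Big)\ \le\ (1+5\eta)\,\E\,L(\xi).
\]
\end{proposition}

\paragraph{Why the theorem holds.} The upper bound is Proposition~\ref{prop:gauss}. For the lower bound, put $u:=f\psi/g_M$ and consider the models $\tanh\{\zeta^\top u(x)\}$ with a Gaussian parameter $\zeta\in\R^K$. The quantity $u^\top Mu$ is constant on the support of $g_M$, so that all points of this support are equally informative about $\zeta$ in the metric $M$. This is the equalisation condition of Kiefer and Wolfowitz \cite{KW60}, and it leaves nothing for an adaptive choice of points to gain. The budget $K\log K$ makes the nonlinear part of $\tanh$ negligible in every norm.

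\section{The sharp gap for arbitrary budgets}\label{sec:all}

\subsection{A criterion with bias}

In Example~\ref{ex:threshold} the estimator $0$ wins because it trades variance for bias. We now build this trade into the criterion. Fix $v_1,\dots,v_J\in\R^K$ such that
\begin{equation}\label{eq:net}
\tfrac12L(z)\le\max_{j\le J}|v_j^\top z|\le L(z)\qquad\text{for all }z\in\R^K .
\end{equation}
For the maximum norm one can take $J=K$. For any norm, a net of the dual unit ball gives $J\le5^K$. We allow each function $v_j^\top\psi$ to be replaced by another function $\chi_j$, and we define
\begin{equation}\label{eq:rho}
\rho_N:=\inf_{\chi,\,g}\ \Big[\max_{j\le J}\int f\,|v_j^\top\psi-\chi_j|\ +\ \frac{1}{\sqrt N}\,\E\big\|S_\chi(g)^{1/2}\xi\big\|_\infty\Big],\qquad S_\chi(g):=\int\frac{f^2\chi\chi^\top}{g}.
\end{equation}
Here $\chi:\R^d\to\R^J$ is $f$-integrable and $g$ is admissible for $\chi$. The first term is the worst-case bias caused by the replacement. Minimising the second over $g$ is the problem of Section~\ref{sec:problem} for the functions $\chi$.

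\begin{theorem}\label{thm:all}
Assume \textup{(A1)} and \eqref{eq:net}. For any $N\ge n\ge1$ we have
\[
\eiid_N\le C\rho_N\qquad\text{and}\qquad\rho_N\le C\,\Gamma\,e_n,\qquad\text{where}\quad\Gamma:=1+\frac{\log\{2+\min(n,\log J)\}}{\log(2N/n)} .
\]
\end{theorem}

The first bound is attained by IS applied to truncated versions of the $\chi_j$, followed by a projection on $\R^K$. With $N=n$, the theorem determines $e_n$ up to the factor $\Gamma$ for each individual problem. It also shows that, for $\gamma\in(0,1]$, independent sampling with $N\ge n^{1+\gamma}$ draws matches any algorithm with $n$ evaluations up to a factor $C/\gamma$, whatever the dimension and the norm.

\paragraph{Why the theorem holds.} An adaptive algorithm could gain by locating the region where the model carries a signal. To prevent this, we superpose many independent signals in one bounded model, in such a way that each evaluation reveals a bounded amount of information about all of them together. Duality then yields one density $g$ with the following property: any random signal, after a slight distortion, can be described to accuracy $Ce_n$ with an amount of information proportional to $n$ times its mean square under $g$. We use these descriptions to decompose the functions $v_j^\top\psi$ scale by scale. Each scale costs $Ce_n$, and there are at most $C\Gamma$ scales.

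\subsection{The gap is attained}

The factor $\Gamma$ is not an artefact of the proof.

\begin{theorem}\label{thm:sharp}
For any $N\ge n\ge1$ there is a problem with $f$ uniform on $[0,1]$, $L=\|\cdot\|_\infty$ and $\log K\le CN$ such that
\[
\eiid_N\ \ge\ c\,\Big\{1+\frac{\log n}{\log(2N/n)}\Big\}\,e_n\ >\ 0 .
\]
\end{theorem}

In this problem the functions $\psi_k$ are sums of Walsh characters of increasing length. Independent points see a long character as pure noise. Correlated pairs of points reveal the first bits of its frequency, as in the algorithms of Goldreich and Levin \cite{GL89} and of Kushilevitz and Mansour \cite{KM93}, and these bits identify the shorter characters that matter.

\begin{corollary}\label{cor:law}
Consider problems with $e_n>0$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item For any $N\ge n\ge1$, the supremum of $\eiid_N/e_n$ over all problems is $\asymp1+\log n/\log(2N/n)$.
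\item For any $K\ge3$, the supremum of $\eiid_n/e_n$ over all $n$ and all problems with the maximum norm on $\R^K$ is $\asymp\log\log K$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{What the optimal density achieves.} For a bounded model about which nothing else is known, choosing the matrix $M$ is all that matters to first order once $n\gg K\log K$. For smaller budgets one must also decide what to truncate. All remaining freedom in the design is worth at most the factors of Table~\ref{tab:summary}.

\paragraph{Consequences for adaptive schemes.} The results concern the absolute error in the worst case over $\Hc$. They do not limit what adaptation can gain on a particular model, or on a class of smooth, convex or rare failure sets. They show that a large gain must come from structure of this kind. Computing time is not counted, and the constants in Section~\ref{sec:all} are large and have not been optimised.

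\paragraph{Open problems.} We do not know whether the exponent $1/4$ in Theorem~\ref{thm:exact} is optimal. For a general norm on $\R^K$, Theorem~\ref{thm:all} bounds $\eiid_n/e_n$ by $C\log2K$, while our examples give only $\log\log K$. The algorithm behind Theorem~\ref{thm:sharp} is not adaptive, so the largest gain of adaptive over arbitrary non-adaptive designs may be smaller than $\log n$. Finally, models with several outputs, or with a nonlinear function applied to the output, are not covered.

\appendix
\section{Supporting results and proofs}\label{app:proofs}

Besides standard inequalities and Sion's minimax theorem, we use the following results.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=2pt]
\item \cite[Propositions~B.2 and~3.4]{BM26}. Let $\Psi$ be continuous and nondecreasing on positive-semidefinite matrices, with $\Psi(S)\to\infty$ as $\|S\|\to\infty$, and let $0<\int f|\psi|<\infty$. Then $\Psi\{S(g)\}$ has a minimiser $g\in\G$. If $\Psi$ has a positive-definite gradient $M$ at $S(g)$, then $g=g_M$. (The source states this for $S(g)$ minus a fixed matrix, which is absorbed in $\Psi$.)
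\item \cite{Caf00}, in the form of \cite[Theorem~1]{CP23}. Let $V,V'$ be smooth, with $\nabla^2V\preceq bI$ and $\nabla^2V'\succeq aI$, $a>0$. Then the Brenier map from the density $\exp(-V)$ to the density $\exp(-V')$ is $\sqrt{b/a}$-Lipschitz.
\item \cite[Theorem~2.2]{Pis86}. If $Q$ is smooth and Lipschitz and $\zeta,\zeta'$ are i.i.d.\ centred Gaussian vectors, then $\E L\{Q(\zeta)-\E Q(\zeta)\}\le(\pi/2)\,\E L\{\nabla Q(\zeta)\zeta'\}$.
\item \cite[Sections~4.1 and~6.1]{Tro15}. For $d_1\times d_2$ matrices $A_k$,
\[
\E\Big\|\sum_k\xi_kA_k\Big\|^2\le2\{1+\log(d_1+d_2)\}\max\Big(\Big\|\sum_kA_k^\top A_k\Big\|,\Big\|\sum_kA_kA_k^\top\Big\|\Big).
\]
If $\Sigma$ is a sum of independent positive-semidefinite $K\times K$ matrices of norm at most $b$ and $\E\Sigma\preceq I$, the matrix Bernstein inequality gives $\E\|\Sigma-\E\Sigma\|\le\sqrt{2b\log2K}+(b/3)\log2K$.
\item The majorising measure theorem \cite{Tal14}. Let $\mathcal F=\{0,F_1,\dots,F_J\}$ lie in a Hilbert space, let $S$ be the Gram matrix of the $F_j$, and let $w:=\E\|S^{1/2}\xi\|_\infty$. There are maps $\pi_s:\mathcal F\to\mathcal F$ taking at most $2^{2^s}$ values, with $\pi_0=0$ and $\pi_s$ the identity for large $s$, such that $\sum_{s\ge1}2^{s/2}\|\pi_sF-\pi_{s-1}F\|\le Cw$ for all $F\in\mathcal F$.
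\end{enumerate}

\subsection{Noisy evaluations}

A \emph{noisy evaluation} of $\theta\in\Hc$ at $x$ returns a fresh random sign with mean $\theta(x)$. The following reduction uses the random models of Bakhvalov \cite{Bak59}.

\begin{lemma}\label{lem:noise}
For any $\eb>e_n$, some algorithm with $n$ noisy evaluations satisfies $\E L\{\widehat m-m(\theta)\}\le\eb$ for all $\theta\in\Hc$.
\end{lemma}

\begin{proof}
Take an algorithm with exact evaluations and error at most $\eb-2\eta$, for some $\eta>0$. For a finite partition $(A_i)$ into cells of positive probability, let $\bar\psi$ be the average of $\psi$ on each cell under $f$, and let $a_i:=\int_{A_i}f\psi$. Simple functions are dense in $L^1(f)$ and $f$ has no atoms. We can therefore make both $\int fL(\psi-\bar\psi)$ and $\sum_i|a_i|^2\le\max_i|a_i|\int f|\psi|$ arbitrarily small.

Run the algorithm as follows. When it first asks for a point of $A_i$, make a noisy evaluation at a point drawn from $f|_{A_i}$. Give the resulting sign $s_i$ as the answer to this request and to all later ones in $A_i$. This is a run on the model $h=\sum_is_i\ind_{A_i}$, where the $s_i$ are independent signs with means $\E_{f|_{A_i}}(\theta)$. The vector $m(h)=\sum_is_ia_i$ has mean $\int f\bar\psi\theta$ and total variance at most $\sum_i|a_i|^2$. For a suitable partition we thus have $\E L\{m(h)-m(\theta)\}\le2\eta$, uniformly in $\theta$.
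\end{proof}

\subsection{Large budgets}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We shrink a few summands at random, so that the sum acquires a Stein kernel made of independent rank-one terms. The construction is related to the zero-bias transformation \cite{GR97}.

Let $\beta$ equal $1$ with probability $1-\eta$ and be uniform on $(0,1)$ otherwise, independently of $U=U_1$. Put $w(s):=\eta^{-1}\E(\beta\ind_{\{\beta>s\}})$. Then $0\le w\le1/\eta$, $w(1)=0$ and $\E w(\beta)=\E\beta^2\le1$. Since $U$ is centred, any smooth $F$ satisfies
\[
\E\{\beta U^\top\nabla F(\beta U)\}=\E\Big\{\beta\int_0^\beta U^\top\nabla^2F(sU)\,U\,\mathrm ds\Big\}=\E\{w(\beta)\,U^\top\nabla^2F(\beta U)\,U\}.
\]
Take independent copies $\beta_i$ and set $\bar U:=n^{-1/2}\sum_i\beta_iU_i$ and $\Sigma:=n^{-1}\sum_iw(\beta_i)U_iU_i^\top$. Applying the identity to each summand, conditionally on the others, gives
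\[
\E\{\bar U^\top\nabla F(\bar U)\}=\E\tr\{\Sigma\,\nabla^2F(\bar U)\}.
\]
For $t\in(0,1)$, the function $F_t(z):=\E L(z+\sqrt{1-t}\,\xi)$ is smooth and convex. Since $\nabla L$ takes values in the dual unit ball,
\[
\tr\nabla^2F_t(z)=(1-t)^{-1/2}\,\E\{\xi^\top\nabla L(z+\sqrt{1-t}\,\xi)\}\le(1-t)^{-1/2}\,\E L(\xi).
\]
The heat equation and $\E\Sigma\preceq I$ now yield
\[
\frac{\mathrm d}{\mathrm dt}\,\E F_t(\sqrt t\,\bar U)=\frac12\,\E\tr\{(\Sigma-I)\nabla^2F_t(\sqrt t\,\bar U)\}\le\frac{\E\|\Sigma-\E\Sigma\|}{2\sqrt{1-t}}\,\E L(\xi).
\]
By (T4) with $b=\kappa/(\eta n)$, for which $b\log2K=\eta^2$, we have $\E\|\Sigma-\E\Sigma\|\le2\eta$. Integrating over $t$ gives $\E L(\bar U)\le(1+2\eta)\E L(\xi)$. By Jensen's inequality in the $\beta_i$, we also have $\E L(\bar U)\ge(1-\eta/2)\,\E L(n^{-1/2}\sum_iU_i)$. Finally, $(1+2\eta)/(1-\eta/2)\le1+5\eta$.
\end{proof}

The next lemma is a reverse form of an inequality of Harg\'e \cite{Har04}, and is proved in the same way.

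\begin{lemma}\label{lem:post}
Let $\zeta$ have density $\exp(-V)$, where $V$ is smooth and $aI\preceq\nabla^2V\preceq\Omega$ for some $a>0$ and a fixed matrix $\Omega$. Then $\E L(\zeta-z)\ge\Phi(\Omega^{-1})$ for all $z\in\R^K$.
\end{lemma}

\begin{proof}
After a linear change of variables and of norm, we may assume $\Omega=I$. Let $\mathsf T$ be the Brenier map from the standard Gaussian law to the law of $\zeta$. By (T2), $\mathsf T$ is Lipschitz and its inverse is $1$-Lipschitz. As $\mathsf T$ is the gradient of a convex function, $\nabla\mathsf T\succeq I$ almost everywhere.

The function $L_\eta(y):=\E L(y+\eta\xi)$ is smooth, even and convex, and its gradient lies in the dual unit ball. In particular $\E\nabla L_\eta(\xi)=0$. Let $\xi_s$ be a standard Gaussian vector with correlation $s$ with $\xi$. The Gaussian covariance identity gives
\begin{align*}
\E L\{\mathsf T(\xi)-z\}&\ge\E\big[\nabla L_\eta(\xi)^\top\{\mathsf T(\xi)-z\}\big]=\int_0^1\E\tr\{\nabla^2L_\eta(\xi)\,\nabla\mathsf T(\xi_s)\}\,\mathrm ds\\
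&\ge\E\tr\nabla^2L_\eta(\xi)=\E\{\xi^\top\nabla L_\eta(\xi)\}\ge\E L_\eta(\xi)-L_\eta(0).
\end{align*}
The last expression tends to $\Phi(I)$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The density.} By (A2) there is $c_0>0$, depending on the problem, such that $v^\top S(g)v\ge(\int f|v^\top\psi|)^2\ge2c_0|v|^2$ for all $v$ and all $g\in\G$. Apply (T1) to
\[
\Psi(S):=\Phi(S)^2\max(\det S,c_0^K)^{\varepsilon/K}.
\]
At any $S=S(g)$, its gradient is a positive multiple of the right-hand side of \eqref{eq:fixed}, which is positive definite. Hence \eqref{eq:fixed} has a solution.

Fix a solution $M$ and put $g:=g_M$. Replacing $\psi$ by $S^{-1/2}\psi$ and $L$ by $L(S^{1/2}\,\cdot\,)$, we may assume $S(g)=I$. Then $M=M_0+(\varepsilon/K)I$, where $M_0:=2\nabla\Phi(I)/\Phi(I)\succeq0$. Since $\Phi$ is homogeneous of degree $1/2$, we have $\tr M_0=1$. Let $u:=f\psi/g$ on $\{g>0\}$ and $u:=0$ elsewhere, so that $\int g\,uu^\top=I$. On $\{g>0\}$ the function $u^\top Mu$ is constant, and so equals its mean $\tr M=1+\varepsilon$. Therefore, at every point,
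\begin{equation}\label{eq:u}
u^\top M_0u\le1+\varepsilon\qquad\text{and}\qquad|u|^2\le\kappa:=2K/\varepsilon .
\end{equation}

\emph{A tangent inequality.} For symmetric $A$, differentiating $\Phi\{(I+tA)^2\}=\E L(\xi+tA\xi)$ at $t=0$ gives $\E\{\nabla L(\xi)^\top A\xi\}=\Phi(I)\tr(M_0A)$. Also $L(A\xi)\ge\nabla L(\xi)^\top A\xi$. For any positive-definite $\Omega$, Jensen's inequality in an eigenbasis of $\Omega$ then yields
\begin{equation}\label{eq:tangent}
\Phi(\Omega^{-1})\ \ge\ \Phi(I)\,\tr(M_0\Omega^{-1/2})\ \ge\ \Phi(I)\,\{\tr(M_0\Omega)\}^{-1/2}.
\end{equation}
Let $g'\in\G$ and $\Omega:=\int g'uu^\top$. Since $\int f\psi u^\top=I$, the matrix Cauchy--Schwarz inequality gives $S(g')\succeq\Omega^{-1}$. With \eqref{eq:u} and \eqref{eq:tangent} we obtain
\begin{equation}\label{eq:near}
\Phi^\star\le\Phi(I)\le\sqrt{1+\varepsilon}\ \Phi^\star .
\end{equation}

\emph{Upper bound.} Under $g$, the vectors $h(X_i)u(X_i)-m(h)$ are centred, with covariance at most $I$ and squared length at most $4\kappa$. Proposition~\ref{prop:gauss} applies with $\eta=2\varepsilon\le1$. It bounds the error by $(1+10\varepsilon)\Phi(I)/\sqrt n$, and we conclude with \eqref{eq:near}.

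\emph{Lower bound.} Take $\eb>e_n$ and the algorithm of Lemma~\ref{lem:noise}. Run it on $\theta_\zeta:=\tanh(\zeta^\top u)$, where $\zeta\sim\mathcal N(0,\tau^2I)$ and $\tau^{-2}:=\varepsilon n$. At a point $x$, the answer $y=\pm1$ has probability $\exp\{y\,\zeta^\top u(x)\}/[2\cosh\{\zeta^\top u(x)\}]$. Given the seed and the answers, the density $\exp(-V)$ of $\zeta$ therefore satisfies
\[
\varepsilon nI\ \preceq\ \nabla^2V\ \preceq\ \Omega:=\varepsilon nI+\sum_{i\le n}u(X_i)u(X_i)^\top .
\]
Whatever points were chosen, \eqref{eq:u} gives $\tr(M_0\Omega)\le(1+2\varepsilon)n$. Lemma~\ref{lem:post} and \eqref{eq:tangent} yield
\begin{equation}\label{eq:bayes}
\E L(\widehat m-\zeta)\ge\Phi(I)\,\{(1+2\varepsilon)n\}^{-1/2}.
\end{equation}

It remains to bound $Q(\zeta):=\zeta-m(\theta_\zeta)$. This function is odd, hence centred, and
\[
0\preceq\nabla Q(\zeta)=\int g\,uu^\top\tanh^2(\zeta^\top u)\preceq\int g\,uu^\top(\zeta^\top u)^2=A(\zeta)^\top A(\zeta).
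\]
Here $A(\zeta):=\sum_k\zeta_kA_k$, and $A_k$ maps $v\in\R^K$ to the function $u_k\,u^\top v$. These functions lie in a subspace of $L^2(g)$ of dimension at most $K^2$. We have $\sum_kA_k^\top A_k=\int g|u|^2uu^\top\preceq\kappa I$. The operator $\sum_kA_kA_k^\top$ has the nonnegative symmetric kernel $\{u(x)^\top u(x')\}^2$, whose integral against $g(x')$ is $|u(x)|^2\le\kappa$. By Schur's test its norm is at most $\kappa$. Hence (T4) gives $\E\|\nabla Q(\zeta)\|\le C\tau^2\kappa\log2K$. By (T3) and the monotonicity of $\Phi$,
\[
\E L\{Q(\zeta)\}\le\frac\pi2\,\tau\,\Phi(I)\,\E\|\nabla Q(\zeta)\|\le C\tau^3\kappa\log(2K)\,\Phi(I)=2C\varepsilon^{3/2}\,\frac{\Phi(I)}{\sqrt n}.
\]
Subtracting this from \eqref{eq:bayes} gives $\eb\ge(1-C\varepsilon)\Phi(I)/\sqrt n$. We let $\eb$ decrease to $e_n$ and use \eqref{eq:near}.
\end{proof}

\subsection{Truncated importance sampling}

We truncate the weighted functions, as in \cite{Ion08}, separately on each link of a chain, as in \cite{BaM25}.

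\begin{proof}[Proof of the first bound of Theorem~\ref{thm:all}]
Fix $(\chi,g)$ and apply (T5) to the functions $F_j:=f\chi_j/g\in L^2(g)$, whose Gram matrix is $S_\chi(g)$. For a link $\Delta=\pi_sF_j-\pi_{s-1}F_j$ of norm $\sigma$, let $\bar\Delta_{s,j}:=\Delta\,\ind_{\{|\Delta|\le\sigma\sqrt{N/2^s}\}}$. With $X_1,\dots,X_N$ i.i.d.\ from $g$, set
\[
\widehat z_j:=\frac1N\sum_{i\le N}h(X_i)\sum_{s\ge1}\bar\Delta_{s,j}(X_i).
\]
The truncation changes $\int gh\Delta$ by at most $\sigma2^{s/2}/\sqrt N$. Let $r\ge2$. By Bernstein's inequality, the empirical mean of $h\bar\Delta_{s,j}$ is within $3r\sigma2^{s/2}/\sqrt N$ of its expectation, except with probability $2\exp(-r2^s)$. There are at most $4^{2^s}$ links at level $s$. So, except with probability $C\exp(-r)$, we have $|\widehat z_j-\int fh\chi_j|\le Crw/\sqrt N$ for all $j$.

It follows that $\E\max_j|\widehat z_j-v_j^\top m(h)|$ is at most $C$ times the bracket in \eqref{eq:rho}. Let $\widehat m$ be a measurable minimiser of $z\mapsto\max_j|\widehat z_j-v_j^\top z|$. By \eqref{eq:net}, $L\{\widehat m-m(h)\}\le4\max_j|\widehat z_j-v_j^\top m(h)|$.
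\end{proof}

\subsection{From an algorithm to a density}\label{app:density}

In this subsection and the next, fix $\eb>e_n$, the algorithm of Lemma~\ref{lem:noise}, and $\delta\in(0,10^{-5}]$. We write $\MI$ for mutual information.

Choose a partition $A_1,\dots,A_q$ with probabilities $p_i>0$ such that $\int fL(\psi-\bar\psi)\le\eb$, where $\bar\psi$ is the cell average of $\psi$. We identify $\theta\in\R^q$ with $\sum_i\theta_i\ind_{A_i}$ and set
\[
t^j:=\Big(v_j^\top\!\int_{A_i}f\psi\Big)_{i\le q},\qquad T:=\{\pm t^1,\dots,\pm t^J\},\qquad\|\theta\|_T:=\max_{t\in T}\langle t,\theta\rangle\le L\{m(\theta)\}.
\]
Let $Y$ be the list of the cells visited and the signs received, and let $\Prob_\theta$ be its law for $\theta\in[-1,1]^q$. Given $Y$, the law of the output does not depend on $\theta$. By Jensen's inequality we may therefore take the output to be a function $\widehat m(Y)$.

\begin{definition}\label{def:code}
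Let $\theta$ be a finitely valued random vector in $[-1,1]^q$. A \emph{code} for $\theta$ is a finitely valued variable $W$, jointly distributed with $\theta$, together with a map $D(z)=(D_1(z_1),\dots,D_q(z_q))$ that is determined by $W$ and independent of $\theta$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item each $D_i:[-1,1]\to\R$ is nondecreasing and $1$-Lipschitz, and the infimum of its difference quotients has expectation at least $1-30\delta$;
\item $\E\|D(\theta)-D(\theta')\|_T\le8\eb$, where $\theta'$ is a conditionally independent copy of $\theta$ given $W$.
\end{enumerate}
The \emph{rate} $\mathsf r(\theta)$ is the infimum of $\MI(\theta;W)$ over all codes. It depends only on the law of $\theta$.
\end{definition}

The next proof shares the information collected by one run among many independent signals, in the spirit of direct-sum arguments in communication complexity \cite{BJKS04}. The difficulty is to keep the superposition bounded.

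\begin{lemma}\label{lem:alpha}
There is a probability vector $\alpha$ with positive entries such that $\mathsf r(\theta)\le2n\delta^{-2}\sum_i\alpha_i\E(\theta_i^2)$ for every finitely valued random vector $\theta$ in $[-1,1]^q$.
\end{lemma}

\begin{proof}
\emph{A bounded superposition.} For $y\in[-1,1]^k$, let $\Xi(y):=x_k$, where $x_0:=0$ and $x_l$ is the projection of
\[
(1-\delta y_l^2)\,x_{l-1}+y_l
\]
on $[-2,2]$. The displayed expression is nondecreasing in $x_{l-1}$, and its derivative in $y_l$ lies in $[1-4\delta,1+4\delta]$. So $\Xi$ is nondecreasing in $y_l$, with Lipschitz constant at most $(1+4\delta)\prod_{r>l}(1-\delta y_r^2)$. Let $y^{(l)}$ be $y$ with $y_l$ replaced by $0$. A telescoping sum gives
\begin{equation}\label{eq:energy}
\sum_l\{\Xi(y)-\Xi(y^{(l)})\}^2\le(1+4\delta)^2\sum_ly_l^2\prod_{r>l}(1-\delta y_r^2)\le\frac2\delta .
\end{equation}

Call $(y_r)_{r\ne l}$ \emph{quiet} if $\sum_{r\ne l}y_r^2\le1$ and all its partial sums lie in $[-1/4,1/4]$. In that case, by summation by parts, the recursion without projection stays in $[-1/2,1/2]$ when $y_l=0$. Any other value of $y_l$ moves it by at most $1+\delta/2$. Hence no projection occurs, and the derivative of $\Xi$ in $y_l$ is at least $(1-4\delta)(1-\delta)$ on $[-1,1]$.

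\emph{Sharing the information.} Let $\theta^1,\dots,\theta^k$ be independent and finitely valued in $[-1,1]^q$, and let $w_l\in(0,1]$ satisfy
\begin{equation}\label{eq:load}
\sum_lw_l\,\E\{(\theta^l_i)^2\}\le\delta\qquad\text{for all }i.
\end{equation}
Take independent symmetric variables $s_l\in\{-1,0,1\}$ with $\Prob(s_l\ne0)=w_l$. Run the algorithm on
\[
\Theta_i:=\tfrac14\,\Xi(s_1\theta^1_i,\dots,s_k\theta^k_i)\in[-\tfrac12,\tfrac12],
\]
and let $\Theta^{(l)}$ be the same vector with $s_l$ replaced by $0$. The Kullback--Leibler divergence between two signs with means $a,b\in[-1/2,1/2]$ is at most $\frac43(a-b)^2$. By the chain rule and \eqref{eq:energy}, for every realisation of the $s_l$ and $\theta^l$,
\begin{equation}\label{eq:share}
\sum_l\KL(\Prob_\Theta\,\|\,\Prob_{\Theta^{(l)}})\le\frac43\,n\max_i\sum_l(\Theta_i-\Theta_i^{(l)})^2\le\frac n\delta .
\end{equation}

Fix $l$ and condition on $s_l\ne0$. Let $\omega$ collect all the $s_r$ and the $\theta^r$ with $r\ne l$; it is independent of $\theta^l$. Set
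\[
W:=(\omega,Y),\qquad D_i(z):=\frac{s_l}{1+4\delta}\,\Xi(s_1\theta^1_i,\dots,s_lz,\dots,s_k\theta^k_i).
\]
We check that this is a code for $\theta^l$. By \eqref{eq:load} and the inequalities of Markov and Kolmogorov, $(s_r\theta_i^r)_{r\ne l}$ is quiet with probability at least $1-17\delta$. All slopes of $D_i$ are then at least $1-9\delta$, which gives (a). Next, $D(\theta^l)=4s_l\Theta/(1+4\delta)$. So $m\{D(\theta^l)\}$ is within $4\eb$, in expected norm, of $4s_l\widehat m(Y)/(1+4\delta)$, which is a function of $W$. The triangle inequality gives (b).

Since $\Theta^{(l)}$ is a function of $\omega$, the information $\MI(\theta^l;W)=\MI(\theta^l;Y\mid\omega)$ is at most the expectation of $\KL(\Prob_\Theta\|\Prob_{\Theta^{(l)}})$ given $s_l\neq0$. By \eqref{eq:share}, we obtain $\sum_lw_l\,\mathsf r(\theta^l)\le n/\delta$.

\emph{Duality.} A law may be repeated, so the restriction $w_l\le1$ can be dropped. Rescaling the weights to meet \eqref{eq:load}, we find that any finite family and any $w_l\ge0$ satisfy
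\[
\sum_lw_l\,\mathsf r(\theta^l)\le n\delta^{-2}\max_i\sum_lw_l\,\E\{(\theta_i^l)^2\}.
\]
By the minimax theorem, some probability vector $\alpha$ satisfies $\mathsf r(\theta^l)\le n\delta^{-2}\sum_i\alpha_i\E\{(\theta_i^l)^2\}$ for all $l$. By compactness of the simplex, one $\alpha$ serves all laws. We average it with the uniform vector.
\end{proof}

\subsection{From codes to the criterion}

With $\alpha$ from Lemma~\ref{lem:alpha}, write $\|\theta\|_\alpha^2:=\sum_i\alpha_i\theta_i^2$ and $\|a\|_*^2:=\sum_ia_i^2/\alpha_i$. Note that $\|a\|_1\le\|a\|_*$. For $\lambda>0$, a coordinatewise computation shows that
\[
H_\lambda(z):=\max_{\theta\in[-1,1]^q}\{\langle z,\theta\rangle-\lambda\|\theta\|_\alpha^2\}=\min_{z=a+b}\Big\{\frac{\|a\|_*^2}{4\lambda}+\|b\|_1\Big\}.
\]
This function is nondecreasing in each $|z_i|$.

Let $t$ be a random element of $T$. A \emph{scheme} for $t$ consists of a finitely valued variable $W$, jointly distributed with $t$, and of weights $\beta_i=\beta_i(t,t',W)\in[0,1]$, where $t'$ is a conditionally independent copy of $t$ given $W$. The weights must be symmetric in $(t,t')$ and satisfy $\E(1-\beta_i\mid t)\le30\delta$. A scheme acts on functions $a:T\to\R^q$ by
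\[
(Pa)_i:=\E\{(1-\beta_i)\,a_i(t)+\beta_i\,a_i(t')\mid t\},\qquad\bar Pa:=\E\{a(t')\mid t\}.
\]
We write $Pt$ for the image of the identity function. The operator $P$ fixes constants. Because $t$ and $t'$ are exchangeable, it is self-adjoint and satisfies $\E\|Pa\|_1\le\E\|a\|_1$. Moreover,
\begin{equation}\label{eq:PP}
\E\|Pa-\bar Pa\|_*^2\le(60\delta)^2\,\E\|a\|_*^2 .
\end{equation}
Indeed, $(Pa-\bar Pa)_i=\E[(1-\beta_i)\{a_i(t)-a_i(t')\}\mid t]$. By the Cauchy--Schwarz inequality and exchangeability, its mean square is at most $30\delta\cdot4\,\E\{(1-\beta_i)a_i(t)^2\}\le(60\delta)^2\E\{a_i(t)^2\}$.

\begin{lemma}\label{lem:scheme}
For any law of $t$ and any $\lambda>0$, there is a scheme such that
\[
\E H_\lambda(t-Pt)\le9\eb\qquad\text{and}\qquad\MI(t;W)\le\frac{27n\eb}{\delta^2\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\theta:T\to[-1,1]^q$. By Lemma~\ref{lem:alpha}, $\theta(t)$ has a code with information at most $3n\delta^{-2}\E\|\theta(t)\|_\alpha^2$. (If $\theta(t)=0$ almost surely, take $W$ constant and $D$ the identity.) Generate $W$ from $\theta(t)$, so that $\MI(t;W)=\MI\{\theta(t);W\}$ and $D$ is independent of $t$. Let $\beta_i$ be the difference quotient of $D_i$ between $\theta_i(t)$ and $\theta_i(t')$, or $1$ if these coincide. By Definition~\ref{def:code}(a), this is a scheme. By self-adjointness and Definition~\ref{def:code}(b),
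\[
\E\langle t-Pt,\theta(t)\rangle=\E\langle t,\theta-P\theta\rangle=\E\big\langle t,\,D\{\theta(t)\}-D\{\theta(t')\}\big\rangle\le8\eb .
\]
Thus, for each $\theta$, some scheme satisfies
\[
\E\langle t-Pt,\theta(t)\rangle-\lambda\,\E\|\theta(t)\|_\alpha^2+\frac{\lambda\delta^2}{3n}\,\MI(t;W)\le8\eb .
\]
The left-hand side is continuous and concave in $\theta$, which ranges over a compact convex set. It is affine in the pair $(P,\MI)$. The attainable pairs form a convex set, since one may choose between two schemes with an independent coin recorded in $W$. By the minimax theorem, a single scheme makes the left-hand side at most $9\eb$ for all $\theta$. Maximising over $\theta$ gives $\E H_\lambda(t-Pt)+\lambda\delta^2\MI(t;W)/(3n)\le9\eb$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\lambda_j:=216\,n\eb\,\delta^{j-2}$ for $j\ge0$. For any law of $t$ there are finitely valued variables $Z_0,Z_1,\dots$, with $Z_0$ constant and $Z_{j-1}$ a function of $Z_j$, and decompositions
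\[
t=d_1+\dots+d_j+a_j+b_j ,
\]
where $d_j$ is a function of $Z_j$ and $a_j,b_j$ are functions of $(t,Z_j)$, such that
\[
\E\|b_j\|_1\le9(j+2)\eb,\qquad\E\|a_j\|_*^2\le144\lambda_j\eb,\qquad\E\|d_{j+1}\|_*^2\le144\lambda_j\eb,\qquad\MI(t;Z_j)\le\frac{108\,n\eb}{\delta^4\lambda_j}.
\]
\end{lemma}

\begin{proof}
\emph{Start.} Fix a nonzero $t_0\in T$. Apply Lemma~\ref{lem:scheme} with $\lambda_0$ to $t=\sigma t_0$, where $\sigma$ is a fair sign. Then $\MI(t;W)\le1/8$, and Pinsker's inequality gives
\[
2\,\Prob(t'\ne t)=1-\E\{\E(\sigma\mid W)^2\}\ge1-2\,\MI(t;W)\ge3/4 .
\]
By exchangeability, $(t-Pt)_i=2\,\E(\beta_i\ind_{\{t'\ne t\}})\,t_i$. The factor in front of $t_i$ is at least $3/4-60\delta\ge1/2$, so that $H_{\lambda_0}(t_0/2)\le9\eb$. Hence every element of $T$ can be written $a_0+b_0$ with $\|a_0\|_*^2\le144\lambda_0\eb$ and $\|b_0\|_1\le18\eb$.

\emph{Step.} Condition on a value of $Z_j$, and apply Lemma~\ref{lem:scheme} with $\lambda_{j+1}$ to the conditional law of $t$. This gives $t=Pt+a'+b'$ with $\E\|a'\|_*^2\le36\lambda_{j+1}\eb$ and $\E\|b'\|_1\le9\eb$. Since $d_1,\dots,d_j$ are now constants,
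\[
t=d_1+\dots+d_j+Pa_j+Pb_j+a'+b'.
\]
We approximate $\bar Pa_j$ by Maurey's empirical method. Draw $k:=\lceil\delta^{-2}\rceil$ copies $W_1,\dots,W_k$ of $W$, conditionally independent given $t$. With $\bar a(W):=\E(a_j\mid W)$, set
\[
Z_{j+1}:=(Z_j,W_1,\dots,W_k),\qquad d_{j+1}:=\frac1k\sum_{r\le k}\bar a(W_r).
\]
Given $t$, each term of this average has mean $\bar Pa_j$. Therefore $\E\|d_{j+1}-\bar Pa_j\|_*^2\le\delta^2\,\E\|a_j\|_*^2$, and by convexity $\E\|d_{j+1}\|_*^2\le\E\|a_j\|_*^2$. Define
\[
a_{j+1}:=a'+(Pa_j-\bar Pa_j)+(\bar Pa_j-d_{j+1}),\qquad b_{j+1}:=b'+Pb_j .
\]
Now average over $Z_j$. We get $\E\|b_{j+1}\|_1\le9\eb+\E\|b_j\|_1$. By \eqref{eq:PP} and Minkowski's inequality,
\[
(\E\|a_{j+1}\|_*^2)^{1/2}\le6\sqrt{\lambda_{j+1}\eb}+61\delta\cdot12\sqrt{\lambda_j\eb}=(6+732\sqrt\delta)\sqrt{\lambda_{j+1}\eb}\le12\sqrt{\lambda_{j+1}\eb}.
\]
Finally, the information increases by at most $27kn\eb/(\delta^2\lambda_{j+1})\le54n\eb/(\delta^4\lambda_{j+1})$. Since $\lambda_{j+1}\le\lambda_j/2$, the induction is complete.
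\end{proof}

The last step bounds each piece $d_j$ through its mutual information, as in \cite{RZ16,AAV18}.

\begin{proof}[Proof of the second bound of Theorem~\ref{thm:all}]
Take $\delta:=10^{-5}(n/N)^{1/5}$. Let $G_i:=\xi_i/\sqrt{N\alpha_i}$ for $i\le q$, and set
\[
\bar\rho:=\inf_{\phi:T\to\R^q}\ \E\max_{t\in T}\big\{\|t-\phi(t)\|_1+\langle\phi(t),G\rangle\big\}.
\]

\emph{Reduction to $\bar\rho$.} By convexity and symmetry, the infimum may be restricted to odd $\phi$. For such a $\phi$, take $g:=\sum_i\alpha_if|_{A_i}$ and $\chi_j:=\sum_i\phi_i(t^j)\ind_{A_i}/p_i$ in \eqref{eq:rho}. The first term of \eqref{eq:rho} is at most $\eb+\max_t\|t-\phi(t)\|_1$, and the second equals $\E\max_t\langle\phi(t),G\rangle$. The expectation defining $\bar\rho$ dominates each of these two maxima. Hence $\rho_N\le\eb+2\bar\rho$.

\emph{A worst-case coupling.} The Markov kernels from $G$ to $T$ form a convex weak-$*$ compact set. The payoff is continuous and affine in the kernel, and continuous and convex in $\phi$. By the minimax theorem there is a random $t\in T$, jointly distributed with $G$, such that
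\begin{equation}\label{eq:couple}
\bar\rho\le\E\|t-\phi(t)\|_1+\E\langle\phi(t),G\rangle\qquad\text{for every }\phi .
\end{equation}
Apply Lemma~\ref{lem:chain} to $t$, with the $Z_j$ conditionally independent of $G$ given $t$. For a fixed vector $a$ we have $\E\exp\langle a,G\rangle=\exp\{\|a\|_*^2/(2N)\}$. So, for any finitely valued $Z$ and any function $a$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\E\langle a(Z),G\rangle\le\big\{2\,\MI(G;Z)\,\E\|a(Z)\|_*^2/N\big\}^{1/2}.
\end{equation}
Since $\MI(G;Z_r)\le\MI(t;Z_r)$, we obtain $\E\langle d_r,G\rangle\le177\,\eb\,\{n/(\delta^5N)\}^{1/2}\le C\eb$ for every $r\ge1$.

\emph{Stopping the chain.} Let $j\ge2$ be the smallest integer with $\delta^{j-2}\min(n,\log2J)\le1$. Since $\log(1/\delta)\ge\frac15\log(2N/n)$, we have $j\le C\Gamma$. There are two cases.

If $\delta^{j-2}n\le1$, then $\E\|a_j\|_1\le12\sqrt{\lambda_j\eb}\le C\eb$, and we take $\phi(t):=t-\E(a_j+b_j\mid t)$.

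Otherwise $\delta^{j-2}\log2J\le1$, and we take $\phi(t):=t-\E(b_j\mid t)$. Using \eqref{eq:DV} with $Z=t$ and $\MI(G;t)\le\log2J$, we get
\[
\E\langle\E(a_j\mid t),G\rangle\le\{288\,\lambda_j\eb\,\log(2J)/N\}^{1/2}\le C\eb .
\]
In both cases \eqref{eq:couple} gives $\bar\rho\le Cj\eb\le C\Gamma\eb$. We conclude by letting $\eb$ decrease to $e_n$.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The problem.} Set
\[
B:=\Big\lceil\frac{10^6N}{n}\Big\rceil,\qquad R:=\max\Big(1,\Big\lfloor\frac{\log N}{2\log B}\Big\rfloor\Big),\qquad k_0:=\Big\lceil\frac{64N}{RB^R}\Big\rceil,\qquad k_j:=k_0B^j .
\]
Then $k_R\ge64N/R$ and $R\ge c\{1+\log n/\log(2N/n)\}$. Divide $[0,1]$ into \emph{blocks} of equal length $\ell$, with $B^{R-j}=k_R/k_j$ blocks at each level $j=1,\dots,R$. Divide each block of level $j$ into equal cells indexed by $x\in\F_2^{k_j}$. For a block $b$ of level $j$ and a word $a\in\F_2^{k_j}$, let $\mathrm w_{b,a}$ equal $(-1)^{a\cdot x}$ on the cell $x$ of $b$, and $0$ outside $b$. For $v\in\F_2^{k_R}$, write $v[j]$ for its first $k_j$ bits. The components of $\psi$ are all the functions
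\[
\ell^{-1}\sum_{j=1}^R\pm\,\mathrm w_{b_j,v[j]},
\]
where $v$, the signs and the blocks $b_j$ of level $j$ are arbitrary. Thus $\log K\le k_R+R\log(2B^R)\le CN$. We prove that $\eiid_N\ge R/32$ and $e_n\le4$. Positivity of $e_n$ then follows from Theorem~\ref{thm:all}.

\emph{Independent sampling.} Fix a density $g$. At least $R/2$ levels have mass at most $2/R$. In each of them, select a block $b_j$ of mass $\gamma_j\le2k_j/(Rk_R)\le k_j/(32N)$. Let $E_j$ be the part of $b_j$ where $g\le4\gamma_j/\ell$; it covers at least three quarters of $b_j$. Draw $v$ uniformly and let
\[
h_v:=\sum_{j\text{ selected}}\ind_{E_j}\,\mathrm w_{b_j,v[j]} .
\]
Call the last $k_j-k_{j-1}$ bits of a cell of level $j$ its \emph{new bits}. A draw falls in the part of $E_j$ inside a given cell with probability at most $4\gamma_j2^{-k_j}$. By a union bound over the nonempty subsets of the sample, the new bits of the draws in $E_j$ are linearly dependent with probability at most
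\[
(1+4\gamma_j)^N\,2^{-(k_j-k_{j-1})}\le\exp(k_j/8)\,2^{-k_j/2}\le\exp(-k_j/5).
\]
So with probability at least $1/2$ they are independent at every selected level. For such a sample, the answers at level $j$ are uniform signs given $v[j-1]$, while the answers at lower levels are functions of $v[j-1]$. All the answers together are therefore independent of $v[0]$.

Let $v'$ be a conditionally independent copy of $v$ given the data. Then $v'[0]\ne v[0]$ with probability at least $1/4$. In that case $\mathrm w_{b_j,v[j]}\mathrm w_{b_j,v'[j]}$ integrates to zero over $b_j$, and so to at most $\ell/4$ over $E_j$. Each selected level then satisfies
\[
\ell^{-1}\int\mathrm w_{b_j,v[j]}\,(h_v-h_{v'})\ge\tfrac34-\tfrac14 ,
\]
which gives $\|m(h_v)-m(h_{v'})\|_\infty\ge R/4$. By the triangle inequality, any estimator has average error at least $R/32$.

\emph{A better algorithm.} If $R=1$, the output $0$ has error at most $1$. Assume $R\ge2$. Then $N\ge10^{24}$, $B^R\le\sqrt N$, $R\le\log N$, $k_0\ge64\sqrt N/R$ and $k_R\le128N/R$. There are at most $\sqrt N$ blocks. Put $z_{b,a}:=\ell^{-1}\int h\,\mathrm w_{b,a}$. By Bessel's inequality, $\sum_az_{b,a}^2\le1$ for each block.

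In a first stage, consider each block $b$ of level $j$ and each $r\in\{1,\dots,j-1\}$. Draw $x$ uniformly in $\F_2^{k_j}$, and $y$ uniformly in $\F_2^{k_{j-r}}$, padded with zeros. Evaluate $h$ at independent uniform points $X$ and $X'$ of the cells $x$ and $x+y$. For every word $a\in\F_2^{k_{j-r}}$,
\[
\E\{h(X)h(X')(-1)^{a\cdot y}\}=\sum_{a'\text{ extending }a}z_{b,a'}^2 .
\]
Use $64\cdot16^rk_{j-r}$ independent pairs. By Hoeffding's inequality, all these sums are estimated within $4^{-r}/4$, except with probability $2\exp(-k_0)$. \emph{List} the words $a$ whose estimate is at least $4^{-r}/2$. If all estimates are accurate, each pair $(b,r)$ lists at most $4^{r+1}$ words, so that at most $4N$ words are listed in total. Moreover, $|z_{b,a'}|\le2^{-r}$ whenever the first $k_{j-r}$ bits of $a'$ form an unlisted word.

In a second stage, draw $k_{j-1}$ fresh uniform points in each block $b$ of level $j$. If $a\in\F_2^{k_j}$ is a listed word or a prefix of one, estimate $z_{b,a}$ by the empirical mean of $h\,\mathrm w_{b,a}$. Otherwise estimate it by $0$. Each component of $m(h)$ is estimated by the corresponding signed sum.

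Suppose that the first stage is accurate. Then at most $4N^{3/2}$ empirical means are used, and each is within $1/R$ of its target except with probability $2\exp\{-k_0/(2R^2)\}$. The probability that either stage fails is thus at most
\[
2R\sqrt N\exp(-k_0)+8N^{3/2}\exp\{-k_0/(2R^2)\}\le1/(2R).
\]
The error never exceeds $2R$, so failures contribute at most $1$ to its expectation.

Suppose that both stages succeed, and fix a component, with word $v$. Let $j^*$ be the largest $j\ge1$ such that $v[j]$ is a listed word or a prefix of one, or $0$ if there is none. The levels $j\le j^*$ contribute at most $1$ in total to the error. The level $j^*+1$ contributes at most $1$. Since $v[j^*+1]$ is not listed, the level $j^*+1+r$ contributes at most $2^{-r}$. The error is therefore at most $3$, and its expectation is at most $4$.

Finally, a block of level $j$ uses at most $\sum_{r\ge1}128\,(16/B)^rk_j+k_j/B\le4097\,k_j/B$ evaluations. The total is at most $4097\,Rk_R/B\le4097\cdot128\,N/B\le n$.
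\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bounds follow from Theorem~\ref{thm:all}, with $J=K$ in (ii). The lower bound in (i) is Theorem~\ref{thm:sharp}. For (ii) and large $K$, apply Theorem~\ref{thm:sharp} with $N=n=\lfloor(\log K)/C\rfloor$, and repeat one component until there are $K$ of them. For bounded $K$ it suffices that $\eiid_n\ge e_n$.
\end{proof}

\end{document}
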